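# Hamiltonian Exploration for Nonstochastic Control of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonstochastic control asks a learner to steer a linear system through adversarial disturbances nearly as well as the best linear controller in hindsight. When the system is unknown and the costs are convex but not strongly convex, the best regret bound has been $\tilde O(T^{2/3})$ since Hazan et al. (2020), even for smooth and fully revealed costs. In this paper we determine the optimal exponent. We explore the space of controllers with Hamiltonian Monte Carlo and obtain regret $\tilde O(T^{3/5})$ for smooth convex costs, using only partial state observations and bandit cost feedback. We prove a matching lower bound that holds even for one known quadratic cost. More generally, for costs with $\nu$-Hölder gradients the minimax regret is $\tilde\Theta(T^{(2+\nu)/(3+2\nu)})$. In particular, $T^{2/3}$ is optimal without smoothness.

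## 1 Introduction

Online control of a linear dynamical system is a basic model of learning in which actions have lasting effects. In the nonstochastic version, an adversary chooses both the disturbances and the convex costs. If the system is known and the costs are revealed, regret $\tilde O(\sqrt T)$ is attainable (Agarwal et al., 2019).

For an unknown system, Hazan et al. (2020) and Simchowitz et al. (2020) first estimate the dynamics and then control the estimated model. Accuracy $h$ takes about $h^{-2}$ rounds to reach and costs $hT$ afterwards, which gives regret $\tilde O(T^{2/3})$. The rate $\sqrt T$ was later recovered for strongly convex costs (Simchowitz, 2020) and for stochastic disturbances (Cassel et al., 2022). To our knowledge, without either assumption the optimal exponent was known only to lie between $1/2$ and $2/3$.

We settle this question with an idea from sampling. Li et al. (2019) observed that momentum keeps old information useful for longer. In Hamiltonian Monte Carlo (HMC), noise enters only through the momentum, so one step moves the parameter by $hp_t$, against order $\sqrt h$ for Langevin dynamics. The error from a stale SVRG snapshot is then controlled by $h^2\sum_t|p_t|^2$.

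The state of a controlled system is also stale: it was produced by earlier controllers. Suppose we want an independent exploratory controller every $K$ rounds. Langevin exploration has squared steps of order $1/K$, which suggests regret $T/K+\sqrt{TK}$, again $T^{2/3}$. HMC has squared steps of order $1/K^2$, which suggests $T/K^2+\sqrt{TK}$, or $T^{3/5}$.

The main difficulty is the model error. A controller built on an estimated model feeds that error back into the system, so its cost is not convex in its parameters. Paying for this at first order brings back $T^{2/3}$, however well we explore. We show that the learner can pay only the *square* of the model error, without strong convexity and without refining the estimate.

### 1.1 Our contribution

1. We propose HMC-Control, which has regret $\tilde O(T^{3/5})$ for unknown, partially observed systems with smooth convex costs and bandit feedback (Theorem 1). This improves on $\tilde O(T^{2/3})$ even in the full-information setting.
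2. We prove a matching lower bound for a fully observed, well-controllable system with a known, time-invariant quadratic cost (Theorem 2).
3. Both results extend to Hölder gradients (Corollary 1). For nonsmooth costs, they show that the existing full-information exponent $2/3$ is optimal, and they lower the bandit exponent for unknown systems from $3/4$ to $2/3$.

These are statements about minimax regret against an oblivious adversary. The algorithm keeps weights on a net and does not run in polynomial time.

### 1.2 Related work

We use the disturbance-response parametrization of Simchowitz et al. (2020) and the reduction to losses with memory of Agarwal et al. (2019). Chen and Hazan (2021) obtained the exponent $2/3$ without a given stabilizing controller. Simchowitz (2020) proved quadratic sensitivity to model error under strong convexity. Plevrakis and Hazan (2020) and Cassel et al. (2022) treated convex costs under stochastic noise.

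With bandit feedback, Gradu et al. (2020) obtained $\tilde O(T^{3/4})$ for unknown systems. For known systems, Cassel and Koren (2020) obtained $\tilde O(T^{2/3})$ for smooth costs, and Sun and Lu (2024) obtained $\tilde O(\sqrt T)$ for smooth, strongly convex costs. The $\tilde\Omega(T^{2/3})$ bound of Suggala et al. (2024) for smooth losses with memory uses an adaptive adversary, so it does not conflict with our result.

Several of our tools have earlier origins. Exponential weights with optimistic surrogates and Gaussian exploration come from bandit convex optimization (Bubeck et al., 2021; Lattimore and György, 2023). Bakhtiari et al. (2026) obtain regret $d^{3/2}\sqrt T$ for that memoryless problem, and we claim no improvement there. Our partition uses the outlier removal of Dunagan and Vempala (2004), and refreshes it lazily in the manner of an SVRG snapshot (Johnson and Zhang, 2013). Treating experts as transformations of the current action is related to $\Phi$-regret (Gordon et al., 2008). The lower bound uses the multi-scale random walk of Dekel et al. (2014).

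## 2 Preliminary

In round $t=1,\dots,T$, the learner observes $y_t\in\mathbb R^{d_y}$, chooses $u_t\in\mathbb R^{d_u}$, and observes the scalar $o_t=c_t(y_t,u_t)$. The outputs obey
$$y_t=w_t+\sum_{i\ge1}G_iu_{t-i},\tag{1}$$
and all signals vanish for $t\le0$. The matrices $G_i$, disturbances $w_t$ and costs $c_t$ are unknown and fixed before play begins. We write $|\cdot|$ for the Euclidean (Frobenius) norm and $\|\cdot\|$ for the operator norm. The constants $\kappa\ge1$, $\rho\in(0,1)$ and $\nu\in[0,1]$ below are known.

**Assumption 1.** $\|G_i\|\le\kappa\rho^i$ and $|w_t|\le\kappa$.

This covers stable systems $x_{t+1}=Ax_t+Bu_t+\text{noise}$, $y_t=Cx_t+\text{noise}$ with bounded noise, where $w_t$ is the output under zero input. It also covers systems with a known stabilizing static feedback, after a change of input variable.

**Assumption 2.** Each $c_t$ is convex, $|c_t(0)|\le\kappa$, and all subgradients satisfy
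$$|\nabla c_t(z)|\le\kappa(1+|z|),\qquad|\nabla c_t(z)-\nabla c_t(z')|\le\kappa(1+|z|+|z'|)\,|z-z'|^\nu .$$

Thus $\nu=1$ includes smooth costs, and $\nu=0$ includes Lipschitz costs.

A *filter* is a sequence of matrices $Q=(Q^{[i]})_{i\ge0}$. It acts by $(Qw)_t=\sum_iQ^{[i]}w_{t-i}$, and products of filters are convolutions. The comparators are the policies $u^Q=Qw$ with $\|Q^{[i]}\|\le\kappa\rho^i$, and
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tc_t(y_t,u_t)-\min_Q\sum_{t=1}^Tc_t(y_t^Q,u_t^Q).$$
After adjusting constants, this class contains the usual strongly stable linear controllers. For example, with $y_t=x_t$, the feedback $u_t=-Fx_t$ has $Q^{[0]}=-F$ and $Q^{[i]}=F(A-BF)^{i-1}BF$.

We write $X\lesssim Y$ for $X\le CY$, and $X=\tilde O(Y)$ for $|X|\lesssim Y$. Here $C$ is a fixed polynomial in $\kappa,(1-\rho)^{-1},d_u,d_y,\log T$. The symbol $P(x)$ denotes a bound $C(1+|x|)^c$ with $c$ an absolute constant, and may change from line to line. Set
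$$K=\lceil T^{1/(3+2\nu)}\rceil,\qquad h=\frac{\pi}{2K},\qquad\varepsilon=h^{1+\nu},\qquad m=\Big\lceil\frac{\log T}{1-\rho}\Big\rceil .$$
If $T\lesssim1$, playing zero has regret $\lesssim1$. For the upper bound we may therefore assume that $Ch\le1$ for each of the finitely many such factors $C$ that arise.

The learner starts with a standard, coarse identification step. All proofs are in Appendix A.

**Lemma 1.** Let $u_1,\dots,u_{T_0}$ have independent uniform $\pm1$ entries, and put $\hat G_i=\frac1{T_0-m}\sum_{t=m+1}^{T_0}y_tu_{t-i}^\top$. For a suitable $T_0\lesssim h^{-2}$, the error $\Delta=(G_i-\hat G_i)_{i=1}^m$ satisfies $|\Delta|\le h$ with probability at least $1-1/T$.

Afterwards the learner chooses filters $\theta_t$ with lags $0,\dots,3m$. We view them as points of $\mathbb R^d$, where $d=(3m+1)d_ud_y$. The learner plays
$$\hat w_t=y_t-\sum_{i=1}^m\hat G_iu_{t-i},\qquad u_t=\mathrm{clip}\big((\theta_t\hat w)_t\big),\tag{2}$$
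where clip is projection onto the ball of radius $4\kappa^2d$. Hence $|u_t|,|y_t|,|o_t|\lesssim1$ on every run.

Let $\theta^\circ$ be the truncation of $\theta$ to lags at most $m$, and define
$$\mathcal Q=\{\theta:\theta=\theta^\circ,\ \|\theta^{[i]}\|\le\kappa\text{ for all }i\},\qquad\Gamma_\Delta(\theta)=\theta^\circ\Delta\theta^\circ\in\mathbb R^d .$$
Let $\mathcal E$ be the product of a $1/T$-net in $\mathcal Q$ and a $1/T$-net in $\{|\Delta|\le h\}$, chosen so that $\log|\mathcal E|\lesssim1$. We call its elements $e=(Q_e,\Delta_e)$ *experts*. Let $e^*=(Q^*,\Delta^*)$ consist of the net points nearest to the truncated best comparator and to the true error.

For the rest of the upper bound we condition on the first $T_0$ inputs and assume the event of Lemma 1.

**Lemma 2.** There are deterministic smooth functions $f_t:(\mathbb R^d)^{3m+1}\to\mathbb R$ and smooth convex functions $g_t:\mathbb R^d\to\mathbb R$ such that:

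- (a) $\ell_t(\theta):=f_t(\theta,\dots,\theta)=g_t(\theta+\Gamma_{\Delta^*}(\theta))$.
- (b) The functions $f_t,g_t$ and their gradients are bounded by $P$, and their Hessians by $h^{\nu-1}P$.
- (c) If $t>T_0+3m$ and $\theta_t,\dots,\theta_{t-3m}$ are within $\tilde O(h)$ of $\mathcal Q$, then $o_t=f_t(\theta_t,\dots,\theta_{t-3m})+\tilde O(\varepsilon)$.
- (d) The best comparator pays $g_t(Q^*)+\tilde O(\varepsilon)$ in round $t$.

So $\ell_t$ is convex only after an unknown change of variables of size $h$, while the error we can afford per round is $\varepsilon=h^{1+\nu}$.

## 3 Hamiltonian Exploration for Unknown Systems

### 3.1 Experts that guess the model error

Each expert recommends a direction at every point. The direction points toward its controller and is corrected for its guess of the model error. With $\partial$ denoting the Jacobian, define
$$r_e(\theta)=-\Gamma_{\Delta_e}(\theta)-\partial\Gamma_{\Delta_e}(\theta)(Q_e-\theta),\qquad V_e(\theta)=Q_e-\theta+r_e(\theta).$$
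Both $|r_e(\theta)|$ and $\|\partial r_e(\theta)\|$ are at most $hP(\theta)$.

**Lemma 3.** For all $\theta$, $\ \ell_t(\theta)+\nabla\ell_t(\theta)\cdot V_{e^*}(\theta)\le g_t(Q^*)+h^2P(\theta)$.

This inequality may fail for the other experts. We will need it only for $e^*$.

### 3.2 The exploration map and its snapshots

We next turn a distribution $q$ on experts into a map from Gaussian vectors to controllers. Set
$$J=\lceil\log_2T\rceil,\qquad D=Jd+J-1,\qquad\Lambda^2=4D+24\log T,\qquad\lambda=\frac1{2\Lambda^2}.$$
For a cell $\mathcal E_j\subseteq\mathcal E$, let $\mu_j$ and $C_j$ be the mean and covariance of $Q_e$ under $q(\cdot\mid\mathcal E_j)$. Put $S_j=C_j+h^2I$, and $v_e=S_j^{-1/2}(Q_e-\mu_j)$ for $e\in\mathcal E_j$.

**Lemma 4.** There is a number $1\le R\lesssim1$ with the following property. For every positive distribution $\tilde q$, one can partition $\mathcal E$ into a remainder $\mathcal E_0$ and at most $J$ nonempty cells $\mathcal E_1,\mathcal E_2,\dots$ so that every distribution $q$ with $\tilde q/2\le q\le2\tilde q$ satisfies
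$$q(\mathcal E_0)\le2/T,\qquad q(\mathcal E_1)\ge1-\lambda/4,\qquad|v_e|\le R\quad(e\notin\mathcal E_0).$$

We call $\tilde q$ the *snapshot*. Let $\omega=(Z_1,\dots,Z_J,\xi_2,\dots,\xi_J)\in\mathbb R^D$, with $Z_j\in\mathbb R^d$ and $\xi_j\in\mathbb R$. Coordinates of absent cells are ignored. The symbol $\mathbb E_\omega$ denotes expectation over a standard Gaussian $\omega$.

For $j\ge2$, put $\alpha_j=q(\mathcal E_j)+\varepsilon\le\lambda/2$, and choose $b_j\ge0$ with $\lambda\,\mathbb E(\xi_j-b_j)_+^2=\alpha_j$. Define
$$a_j=\lambda(\xi_j-b_j)_+^2\quad(j\ge2),\qquad a_1=1-\sum_{j\ge2}a_j,\qquad\alpha_1=1-\sum_{j\ge2}\alpha_j\ge\tfrac12 .$$
With $\sigma=R\Lambda$, the *exploration map* is
$$X_j=\mu_j+S_j^{1/2}Z_j/\sigma,\qquad\Theta(\omega)=\sum_{j\ge1}a_jX_j .$$

This point is almost the barycenter of a random reweighting of the experts. For $e\in\mathcal E_j$, $j\ge1$, let
$$\bar q_e=\frac{\alpha_jq_e}{q(\mathcal E_j)},\qquad\phi_e=1+\frac{Z_j\cdot v_e}{\sigma},\qquad W_e=\frac{a_j\phi_e}{\alpha_j}.$$
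Set $\bar q=0$ on $\mathcal E_0$. The average correction under the same weights is $\bar r(\omega)=\sum_e\bar q_eW_e\,r_e(\Theta(\omega))$.

**Lemma 5.**

- (a) We have $\mathbb E_\omega W_e=1$, $\ \sum_e\bar q_eW_e=1$, and
$$\sum_e\bar q_eW_e(Q_e-\Theta)=-\frac{h^2}{\sigma}\sum_ja_jS_j^{-1/2}Z_j.\tag{3}$$
- (b) On the ball $|\omega|\le\Lambda$, we have $W_e\ge0$, $\mathrm{dist}(\Theta,\mathcal Q)\le h$ and $|\bar r|\lesssim h$. On this ball the Jacobians of $\Theta$ and $\bar r$ are bounded and Lipschitz with constants $\lesssim1$.
- (c) If $q,q'$ share a snapshot, their maps satisfy $\sup_{|\omega|\le\Lambda}|\Theta-\Theta'|\lesssim\|\log(q'/q)\|_\infty$.

### 3.3 The loss estimator

Let $I_1=1$ and $I_j=\mathbf 1\{\xi_j>b_j\}$ for $j\ge2$. For $e\in\mathcal E_j$, $j\ge1$, define a vector field $U_e$ on $\mathbb R^D$ whose only nonzero components are
$$U_e^{Z_j}=\frac{I_j\phi_e}{\alpha_j}\Big(\sigma v_e-Z_j+\sigma S_j^{-1/2}r_e(\Theta)\Big),\qquad U_e^{\xi_i}=\frac{\phi_e}{2\alpha_j}\big(\mathbf 1\{i=j\}-a_j\big)(\xi_i-b_i)_+\quad(i\ge2).$$
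It is chosen so that $\partial\Theta\,U_e=W_eV_e(\Theta)$. Gaussian integration by parts then suggests the weight
$$H_e=W_e+\omega\cdot U_e-\operatorname{div}U_e .$$
Define the surrogate loss $s_t(e)=\mathbb E_\omega[\ell_t(\Theta)H_e]$ for $e\notin\mathcal E_0$. On $\mathcal E_0$, put $s_t(e)=-C_0$, where $C_0\lesssim1$ bounds $|g_t|$ on $\mathcal Q$.

**Lemma 6.**

- (a) For $e\in\mathcal E_j$, $j\ge1$, we have $|W_e|+|H_e|\le P(\omega)I_j/\alpha_j$ almost everywhere. Also $\mathbb E_\omega[I_j\mathbf 1\{|\omega|\le\Lambda\}]\lesssim\alpha_j$.
- (b) $s_t(e^*)\le g_t(Q^*)+\tilde O(\varepsilon)$.
- (c) $\frac12\mathbb E_\omega[\ell_t(\Theta)+\ell_t(\Theta+2\bar r)]\le\langle q,s_t\rangle+\tilde O(\varepsilon)$.

Part (c) tells us what to play. Half of the time we play $\Theta$ and collect estimates. The other half we apply twice the correction.

### 3.4 HMC-Control

Algorithm 1 moves $\omega$ along the exact Hamiltonian flow of the standard Gaussian and refreshes the momentum every $K$ rounds. By Lemma 6(a), its estimates satisfy $\|L_k\|_\infty\le C_1/\varepsilon$ for a known $1\le C_1\lesssim1$. We take $\eta=\varepsilon/C_1$.

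> **Algorithm 1: HMC-Control**
>
> 1. Run the identification step of Lemma 1. Draw $\omega\sim\mathcal N(0,I)$.
> 2. For epochs $k=1,\dots,N=\lfloor(T-T_0)/K\rfloor$:
>    1. Set $q_k(e)\propto\exp\big(-\eta\sum_{l\le k-2}L_l(e)\big)$.
>    2. If $k=1$, or if $\tilde q/2\le q_k\le2\tilde q$ fails, set $\tilde q=q_k$ and recompute the partition.
>    3. Build $\Theta_k,\bar r_k,H_{k,e}$ from $q_k$ and the partition.
>    4. Draw $p\sim\mathcal N(0,I)$ and a fair bit $\chi_k$. Let $\Psi_k=\Theta_k+2\chi_k\bar r_k$, and let $\mathcal G_k$ be the event $|\omega|^2+|p|^2\le\Lambda^2$.
>    5. In each of the next $K$ rounds $t$, record $(\omega_t,p_t)=(\omega,p)$, play (2) with $\theta_t=\Psi_k(\omega)$, and update
>    $$(\omega,p)\leftarrow(\omega\cos h+p\sin h,\ p\cos h-\omega\sin h).$$
>    6. Set $L_k(e)=-C_0$ on $\mathcal E_0$. For the other experts, set
>    $$L_k(e)=\frac{2(1-\chi_k)\mathbf 1_{\mathcal G_k}}{K}\sum_{t\in\text{epoch }k}o_tH_{k,e}(\omega_t).$$
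> 3. Play $u_t=0$ in any remaining rounds.

The next lemma is where momentum is used. Let $\mathcal F_k$ be generated by the starting positions $\omega$ of epochs $1,\dots,k-1$ and by $\chi_1,\dots,\chi_k$. Let $\delta_1=1$, and $\delta_k=\sup_{|\omega|\le\Lambda}|\Theta_k-\Theta_{k-1}|$ for $k\ge2$.

**Lemma 7.** Let $H$ be an $\mathcal F_k$-measurable function with $|H(\omega)|\le P(\omega)/\varepsilon$ and $\mathbb E_\omega[|H|\mathbf 1\{|\omega|\le\Lambda\}]\lesssim1$. Then
$$\sum_{t\in\text{epoch }k}\mathbb E\Big[\mathbf 1_{\mathcal G_k}o_tH(\omega_t)-\mathbb E_\omega[\ell_t(\Psi_k)H]\Big]=\tilde O(K\varepsilon+\mathbb E\delta_k).$$

Thus, on average, the memory of the system has only a small effect on both the cost and the estimates.

**Theorem 1.** Under Assumptions 1 and 2, HMC-Control satisfies
$$\mathrm{Reg}_T\lesssim T^{(2+\nu)/(3+2\nu)} .$$

The following table compares this with earlier bounds for unknown systems and adversarial disturbances, omitting logarithms.

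| Convex costs | Cost feedback | Earlier bound | Theorem 1 |
|---|---|---|---|
| smooth | full | $T^{2/3}$ (Hazan et al., 2020) | $T^{3/5}$ |
| smooth | bandit | $T^{3/4}$ (Gradu et al., 2020) | $T^{3/5}$ |
| nonsmooth | full | $T^{2/3}$ (Hazan et al., 2020) | $T^{2/3}$ |
| nonsmooth | bandit | $T^{3/4}$ (Gradu et al., 2020) | $T^{2/3}$ |

## 4 A Matching Lower Bound

Adversarial disturbances can hide the effect of an input, so knowing the cost does not remove the need to explore. In the construction below, the information the learner gains is limited by how much its inputs move.

**Theorem 2.** Let $d_u=d_y=3$, $\kappa=20$, $\rho=1/2$, $\nu\in[0,1]$ and $T\ge2$. There is a cost $c$ satisfying Assumption 2, quadratic if $\nu=1$, with the following property. For every algorithm, even one told that $c_t=c$ for all $t$, some instance satisfying Assumption 1 has
$$\mathrm{Reg}_T\ge c_0\,\frac{T^{(2+\nu)/(3+2\nu)}}{\log^{6/5}T}-3,$$
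where $c_0>0$ is absolute. The instance is fully observed, with $A=0$ and $\|B-I\|\le1/6$. The comparator can be taken to be a static state feedback.

Theorems 1 and 2 give the following.

**Corollary 1.** Fix $\kappa\ge20$, $\rho\in[1/2,1)$ and $d_u,d_y\ge3$. The minimax regret for unknown systems is $\tilde\Theta(T^{(2+\nu)/(3+2\nu)})$. This holds whether the costs are known in advance, revealed after each round, or seen only through bandit feedback.

## 5 Conclusion

We determined the optimal dependence on the horizon, up to logarithms, for nonstochastic control of unknown stable systems with convex costs. For smooth costs, momentum makes the price of changing controllers second order, and letting experts guess the model error makes the price of misidentification second order.

Two questions remain. One is whether a polynomial-time algorithm attains $T^{3/5}$. The other is the optimal dependence on the dimensions and the stability margin, which we did not try to optimize.

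## A Missing Proofs

The chi-square bound $\Pr(\chi^2_n>2n+3x)\le e^{-x}$ gives $\Pr(\mathcal G_k^c)\le T^{-8}$ and $\Pr(|\omega|>\Lambda)\le T^{-8}$. Since $\mathbb E_\omega P(\omega)\lesssim1$, Cauchy–Schwarz gives
$$\mathbb E[\mathbf 1_{\mathcal G_k^c}P(\omega_t)]+\mathbb E_\omega[\mathbf 1\{|\omega|>\Lambda\}P(\omega)]\lesssim T^{-4}.\tag{4}$$
We also use $1/T\lesssim h^2\le\varepsilon$ and $\alpha_j\ge\varepsilon$ throughout.

### A.1 Proof of Lemma 1

Write $\mathrm{avg}$ for the average over $m<t\le T_0$. By (1), entry $(a,b)$ of $\hat G_i-G_i$ is
$$\mathrm{avg}\big(w_t[a]u_{t-i}[b]\big)+\sum_{(j,c)\ne(i,b)}G_j[a,c]\ \mathrm{avg}\big(u_{t-j}[c]u_{t-i}[b]\big).$$
Each average consists of bounded martingale differences, as one sees by revealing the inputs in time order. At most $md_u(d_y+Td_u)$ of the averages are nonzero. By Azuma's inequality and a union bound, all are $\tilde O((T_0-m)^{-1/2})$ with probability at least $1-1/T$. Since $\sum_j\|G_j\|\lesssim1$, the same bound holds for $|\Delta|$. ∎

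### A.2 Proof of Lemma 2

Let $\tilde c_t(z)=\mathbb E\,c_t(z+hZ)$ with $Z$ standard Gaussian. This function is smooth and convex, and it and its gradient are bounded by $P$. By convexity,
$$0\le c_t(z+hZ)-c_t(z)-h\nabla c_t(z)\cdot Z\le h\big(\nabla c_t(z+hZ)-\nabla c_t(z)\big)\cdot Z.$$
Also $\nabla^2\tilde c_t(z)=h^{-1}\mathbb E[(\nabla c_t(z+hZ)-\nabla c_t(z))Z^\top]$. Assumption 2 therefore gives $|\tilde c_t-c_t|\le\varepsilon P$ and $\|\nabla^2\tilde c_t\|\le h^{\nu-1}P$.

Define
$$\tilde u_s=(\theta_sw)_s+\sum_{i=0}^m\sum_{j=1}^m\theta_s^{[i]}\Delta_j^*\,(\theta^\circ_{s-i-j}w)_{s-i-j},$$
$$f_t=\tilde c_t\Big(w_t+\sum_{j=1}^mG_j\tilde u_{t-j},\ \tilde u_t\Big),\qquad g_t(Q)=\tilde c_t\Big(w_t+\sum_{j=1}^mG_j(Qw)_{t-j},\ (Qw)_t\Big).$$
The function $g_t$ is convex because its inner map is affine. If all filters equal $\theta$, then $\tilde u=(\theta+\Gamma_{\Delta^*}(\theta))w$, which gives (a). The inner maps are polynomials of degree at most two with coefficients $\lesssim1$, which gives (b). Truncating $G$ and the comparator and moving to the net changes the arguments by $\tilde O(1/T)$, since $\rho^m\le1/T$. This gives (d).

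For (c), boundedness of the inputs gives, for every $s$,
$$\hat w_s-w_s=\sum_{j=1}^m\Delta_j^*u_{s-j}+\tilde O(h^2)=\tilde O(h).\tag{5}$$
In particular $|\hat w_s|\le2\kappa$. For $s\in[t-3m,t]$ we have $|\theta_s|\le2\kappa\sqrt d$, so clipping is inactive. We also have $|\theta_s-\theta_s^\circ|\lesssim h$. Hence $u_s=(\theta_s^\circ w)_s+\tilde O(h)$ on this range. Substituting this in (5), we obtain for $s\in[t-m,t]$ that
$$u_s=(\theta_sw)_s+(\theta_s^\circ(\hat w-w))_s+\tilde O(h^2)=\tilde u_s+\tilde O(h^2).$$
Thus $(y_t,u_t)$ is within $\tilde O(h^2)$ of the argument of $\tilde c_t$ in $f_t$, and (c) follows. ∎

### A.3 Proof of Lemma 3

Write $\Gamma=\Gamma_{\Delta^*}$, $r=r_{e^*}(\theta)$ and $\theta'=\theta+\Gamma(\theta)$. The definition of $r$ gives
$$(I+\partial\Gamma)V_{e^*}=Q^*-\theta'+\partial\Gamma\,r.$$
By Lemma 2(a), the left side of the claim equals
$$g_t(\theta')+\nabla g_t(\theta')\cdot(Q^*-\theta')+\nabla g_t(\theta')\cdot\partial\Gamma\,r.$$
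The first two terms sum to at most $g_t(Q^*)$ by convexity. The last is at most $h^2P(\theta)$. ∎

### A.4 Proof of Lemma 4

Put $z_e=(1,Q_e)$, $\beta=1+\kappa^2d\ge|z_e|^2$, and $\vartheta=8\lambda^{-1}(d+1)\log(1+\beta/h^2)$. For a distribution $\pi$ on a set of experts, let
$$M(\mathcal A)=h^2I+\sum_{e\in\mathcal A}\pi_ez_ez_e^\top.$$
Start with the whole set. While some $e\in\mathcal A$ has $z_e^\top M(\mathcal A)^{-1}z_e>\vartheta$, delete it.

A deletion multiplies $\det M$ by $1-\pi_ez_e^\top M^{-1}z_e\le\exp(-\pi_e\vartheta)$. The determinant stays between $h^{2(d+1)}$ and $(h^2+\beta)^{d+1}$. So the deleted mass is at most $\lambda/8$.

Apply this to $\pi=\tilde q$ and call the surviving set $\mathcal E_1$. Repeat with $\tilde q$ conditioned on the deleted experts, stopping after $J$ cells or when none remain. The remainder $\mathcal E_0$ has $\tilde q$-mass at most $2^{-J}\le1/T$. Since $q\le2\tilde q$, both mass bounds follow.

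Let $\pi$ be the distribution used to form $\mathcal E_j$. On that cell, $\pi\le\tilde q(\cdot\mid\mathcal E_j)\le4q(\cdot\mid\mathcal E_j)$. Every $e\in\mathcal E_j$ satisfies $(x\cdot z_e)^2\le\vartheta\,x^\top M(\mathcal E_j)x$ for all $x$. Taking $x=(-a\cdot\mu_j,a)$ with $a\in\mathbb R^d$ gives
$$(a\cdot(Q_e-\mu_j))^2\le\vartheta\big(h^2\beta|a|^2+4a^\top C_ja\big)\le4\vartheta\beta\,a^\top S_ja.$$
Hence $|v_e|\le R:=2\sqrt{\vartheta\beta}$. ∎

### A.5 Proof of Lemma 5

(a) We have $\mathbb E_\omega a_j=\alpha_j$, and $a_j$ is independent of $Z_j$. So $\mathbb E_\omega W_e=1$. Under $q(\cdot\mid\mathcal E_j)$, the mean of $\phi_e$ is $1$, and the mean of $\phi_eQ_e$ is
$$\mu_j+C_jS_j^{-1/2}Z_j/\sigma=X_j-h^2S_j^{-1/2}Z_j/\sigma.$$
Multiplying by $a_j$ and summing proves the other two identities.

(b) On the ball, $\sum_{j\ge2}a_j\le\lambda\Lambda^2=1/2$ and $|Z_j\cdot v_e|\le\sigma$. So $W_e\ge0$, and $\sum_e\bar q_eW_eQ_e$ lies in the convex set $\mathcal Q$. Since $\|S_j^{-1/2}\|\le1/h$, the right side of (3) has norm at most $h$. Likewise $\bar r$ is a convex combination of vectors of norm $\lesssim h$.

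The factors $\alpha_j$ cancel in $\bar q_eW_e$. Thus $\Theta$ and $\bar r/h$ are polynomials of bounded degree in $(a_j,Z_j)_j$ with coefficients $\lesssim1$. Each $a_j$ has a Lipschitz gradient, which gives the derivative bounds. The same observation shows that $|\Theta|$, $\|\partial\Theta\|$ and $|\bar r|/h$ are at most $P(\omega)$ everywhere.

(c) Let $x=\|\log(q'/q)\|_\infty\le\log4$. The conditional distributions on a cell differ by factors within $e^{\pm2x}$, so $|\mu_j-\mu_j'|\lesssim x$. A variance is a minimum of second moments, so $e^{-2x}S_j\preceq S_j'\preceq e^{2x}S_j$. Operator monotonicity of the square root gives $\|S_j^{1/2}-S_j'^{1/2}\|\lesssim x$.

Let $\psi(b)=\mathbb E(\xi-b)_+^2$. The ratio $-\psi/\psi'$ is half the mean of the density proportional to $ze^{-bz-z^2/2}$ on $z>0$. This mean decreases in $b$ and equals $\sqrt{\pi/2}$ at $b=0$. Hence $(\log\psi)'\le-1$ for $b\ge0$, and $|b_j-b_j'|\le|\log(\alpha_j/\alpha_j')|\le x$. Substituting the three bounds in the definition of $\Theta$ proves (c). ∎

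### A.6 Proof of Lemma 6

(a) For $j\ge2$, both $W_e$ and $U_e$ vanish on the open set $\{\xi_j<b_j\}$, and so does $H_e$. Apart from $1/\alpha_j$, the only large factor in $U_e$ is $\|S_j^{-1/2}\|\le1/h$. It multiplies $r_e(\Theta)$, whose value and derivative are bounded by $hP(\omega)$. This proves the first bound.

The second bound is trivial if $j=1$ or $b_j>\Lambda$. Otherwise put $x=1/(1+b_j)$. The Gaussian hazard rate at $z\ge0$ is at most $1+z$, so
$$\alpha_j/\lambda\ge x^2\Pr(\xi_j>b_j+x)\ge x^2e^{-2}\Pr(\xi_j>b_j).$$
Thus $\Pr(\xi_j>b_j)\le e^2(1+\Lambda)^2\alpha_j/\lambda\lesssim\alpha_j$.

**An identity for $s_t$.** Fix $e\in\mathcal E_j$, $j\ge1$. We have $\partial_{Z_j}\Theta=a_jS_j^{1/2}/\sigma$ and $\partial_{\xi_i}\Theta=2\lambda(\xi_i-b_i)_+(X_i-X_1)$. Therefore
$$\partial_{Z_j}\Theta\;U_e^{Z_j}=W_e\big(Q_e-X_j+r_e(\Theta)\big),$$
$$\sum_{i\ge2}\partial_{\xi_i}\Theta\;U_e^{\xi_i}=\frac{\phi_e}{\alpha_j}\sum_{i\ge2}(\mathbf 1\{i=j\}-a_j)\,a_i(X_i-X_1)=W_e(X_j-\Theta).$$
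Adding gives $\partial\Theta\,U_e=W_eV_e(\Theta)$. Each component of $U_e$ is locally Lipschitz in its own coordinate, and all terms grow polynomially. Gaussian integration by parts, one coordinate at a time, yields
$$s_t(e)=\mathbb E_\omega\big[W_e\big(\ell_t(\Theta)+\nabla\ell_t(\Theta)\cdot V_e(\Theta)\big)\big].\tag{6}$$
By (a) and (4), $\mathbb E_\omega[|W_e|P(\omega)]\lesssim1$. In particular $|s_t(e)|\lesssim1$ for every expert.

(b) If $e^*\in\mathcal E_0$, the claim follows from the choice of $C_0$. Otherwise subtract $g_t(Q^*)=\mathbb E_\omega[W_{e^*}g_t(Q^*)]$ from (6). On the ball $|\omega|\le\Lambda$ we have $W_{e^*}\ge0$, so Lemma 3 bounds that part from above by $\tilde O(h^2)$. By (4), the rest is $\tilde O(T^{-4}/\varepsilon)$.

(c) Averaging (6) with Lemma 5(a) gives
$$\langle\bar q,s_t\rangle=\mathbb E_\omega[\ell_t(\Theta)+\nabla\ell_t(\Theta)\cdot\bar r]-\frac{h^2}{\sigma}\sum_j\mathbb E_\omega\big[a_j\nabla\ell_t(\Theta)\cdot S_j^{-1/2}Z_j\big].$$
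Integration by parts in $Z_j$ turns the $j$th expectation into $\sigma^{-1}\mathbb E_\omega[a_j^2\operatorname{tr}\nabla^2\ell_t(\Theta)]=\tilde O(h^{\nu-1})$. So the last term is $\tilde O(\varepsilon)$.

Since $|\bar r|\le hP$, Taylor's theorem and Lemma 2(b) show that the first expectation is $\frac12\mathbb E_\omega[\ell_t(\Theta)+\ell_t(\Theta+2\bar r)]+\tilde O(\varepsilon)$. Finally, $\|\bar q-q\|_1\le2J\varepsilon+4/T$ and $|s_t|\lesssim1$. Hence $\langle\bar q-q,s_t\rangle=\tilde O(\varepsilon)$. ∎

### A.7 Proof of Lemma 7

Let $\zeta_k$ be the starting position of epoch $k$. Since $Kh=\pi/2$, the momentum drawn in epoch $k$ equals $\zeta_{k+1}$. So the $\zeta_k$ are independent standard Gaussians.

The estimate $L_l$ depends only on $\zeta_1,\dots,\zeta_{l+1}$ and $\chi_1,\dots,\chi_l$. Because $q_k$ uses only $l\le k-2$, the objects $q_k,\Psi_k,H_{k,e},\delta_k$ and the current partition are $\mathcal F_k$-measurable. For $t$ in epoch $k$, the pair $(\omega_t,p_t)$ is a fixed rotation of $(\zeta_k,\zeta_{k+1})$. It is therefore standard Gaussian given $\mathcal F_k$, and $\mathcal G_k=\{|\omega_t|^2+|p_t|^2\le\Lambda^2\}$.

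By (4), the summand for round $t$ is within $\tilde O(\varepsilon)$ of
$$E_t=\mathbb E\big[\mathbf 1_{\mathcal G_k}H(\omega_t)\big(o_t-\ell_t(\Psi_k(\omega_t))\big)\big].$$

*Rounds after the first $3m$ of the epoch.* For $0\le l\le3m$,
$$\omega_{t-l}=\omega_t-\sin(lh)\,p_t+(\cos(lh)-1)\,\omega_t.$$
On $\mathcal G_k$, the second term is $\tilde O(h)$ and the third is $\tilde O(h^2)$. By Lemmas 2(b) and 5(b), the function $f_t(\Psi_k(\cdot),\dots,\Psi_k(\cdot))$ has gradient $\tilde O(1)$ on the product of the $\Lambda$-balls. That gradient is $\tilde O(h^{\nu-1})$-Lipschitz there. Lemma 2(c) and Taylor's theorem give
$$o_t=\ell_t(\Psi_k(\omega_t))+Y_t(\omega_t)\cdot p_t+\tilde O(\varepsilon)\quad\text{on }\mathcal G_k,$$
where $Y_t$ is an $\mathcal F_k$-measurable function.

The reflection $p_t\mapsto-p_t$ preserves the conditional law, the event $\mathcal G_k$ and the value $H(\omega_t)$. So the linear term has expectation zero, and $|E_t|\lesssim\varepsilon$.

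*The first $3m$ rounds.* Let $k\ge2$. Since $K\ge3m$, the last $3m+1$ rounds lie in epochs $k-1$ and $k$. On $\mathcal G_{k-1}\cap\mathcal G_k$, the position $\omega$ moves by at most $\Lambda h$ per round, including across the boundary. By Lemma 5(b), all filters in these rounds are within $\tilde O(h)$ of $\mathcal Q$ and within $\tilde O(h+\delta_k)$ of $\theta_t$. Lemma 2 then gives $|o_t-\ell_t(\theta_t)|\lesssim h+\delta_k$.

The event $\mathcal G_{k-1}^c$ contributes $\tilde O(T^{-8}/\varepsilon)$. Hence $|E_t|\lesssim h+\mathbb E\delta_k$. For $k=1$ this holds because $\delta_1=1$.

Summing over the epoch, with $m\lesssim1$ and $h\lesssim K\varepsilon$, proves the lemma. ∎

### A.8 Proof of Theorem 1

**Size of the estimates.** For $e\in\mathcal E_j$, $j\ge1$, Lemma 6(a) gives
$$|L_k(e)|\lesssim\frac1K\sum_{t\in\text{epoch }k}\frac{I_j(\omega_t)\mathbf 1\{|\omega_t|\le\Lambda\}}{\alpha_j}.$$
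Using Jensen's inequality, the second part of Lemma 6(a), and $q_k(\mathcal E_j)\le2\alpha_j$, we obtain
$$\mathbb E\|L_k\|_\infty\lesssim1,\qquad\mathbb E\langle q_k,L_k^2\rangle\lesssim1.\tag{7}$$

**Movement of the map.** Set $L_0=0$. For $k\ge2$, let $x_k=\|\log(q_k/q_{k-1})\|_\infty\le2\eta\|L_{k-2}\|_\infty$. If the snapshot is kept, then $\delta_k\lesssim x_k$ by Lemma 5(c). If it is replaced, then $\delta_k\lesssim1$, and this happens at most $\sum_kx_k/\log2$ times. By (7),
$$\sum_{k=1}^N\mathbb E\delta_k\lesssim1+\eta N.\tag{8}$$

**Exponential weights.** The distribution $q_{k+1}$ uses exactly $L_1,\dots,L_{k-1}$, and $\eta\|L_k\|_\infty\le1$. The usual potential argument, with $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives
$$\sum_k\big(\langle q_{k+1},L_k\rangle-L_k(e^*)\big)\le\frac{\log|\mathcal E|}{\eta}+\eta\sum_k\langle q_{k+1},L_k^2\rangle.$$
Consecutive distributions differ pointwise by a factor of at most $e^2$, and
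$$|q_{k+1}/q_k-1|\le5\eta\big(|L_{k-1}|+\langle q_k,|L_{k-1}|\rangle\big).$$
By Cauchy–Schwarz, for $k\ge2$,
$$|\langle q_k-q_{k+1},L_k\rangle|\lesssim\eta\langle q_{k-1},L_{k-1}^2\rangle+\eta\langle q_k,L_k^2\rangle,$$
while $q_1=q_2$. With (7), this gives
$$\sum_k\mathbb E\big[\langle q_k,L_k\rangle-L_k(e^*)\big]\lesssim\frac1\varepsilon+\varepsilon N.\tag{9}$$

**Combining the bounds.** By Lemma 6(a), Lemma 7 applies to each of
$$H=1,\qquad H=2(1-\chi_k)\sum_{e\notin\mathcal E_0}q_k(e)H_{k,e},\qquad H=2(1-\chi_k)\mathbf 1\{e^*\notin\mathcal E_0\}H_{k,e^*}.$$
The bit $\chi_k$ is independent of $q_k$ and the partition, and $\Psi_k=\Theta_k$ when $\chi_k=0$. The first two choices, with Lemma 6(c) and $\Pr(\mathcal G_k^c)\le T^{-8}$, give
$$\sum_{t\in\text{epoch }k}\mathbb Eo_t\le K\,\mathbb E\langle q_k,L_k\rangle+\tilde O(K\varepsilon+\mathbb E\delta_k).$$
The third choice, with Lemma 6(b), gives
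$$K\,\mathbb EL_k(e^*)\le\sum_{t\in\text{epoch }k}g_t(Q^*)+\tilde O(K\varepsilon+\mathbb E\delta_k).$$

Sum over epochs and use (8), (9) and Lemma 2(d). The rounds outside the epochs contribute $\tilde O(T_0+K)$. Failure of Lemma 1 contributes $\tilde O(1)$, because clipping bounds the costs on every run. Therefore
$$\mathrm{Reg}_T\lesssim h^{-2}+\frac K\varepsilon+\varepsilon T\lesssim h^{-(2+\nu)}+h^{1+\nu}T\lesssim T^{(2+\nu)/(3+2\nu)}.\qquad∎$$

### A.9 Proof of Theorem 2

The symbols introduced in this subsection are local to it. Put
$$n=T-1,\qquad M=\lfloor\log_2n\rfloor+1,\qquad p=1+\nu,\qquad\tau=\frac1{3M},\qquad\gamma=(216M^3n)^{-p/(2p+1)}\le\frac16.$$

**The disturbances.** Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Following Dekel et al. (2014), set $\Xi_0=0$ and $\Xi_t=\Xi_{\pi(t)}+z_t$, with independent $z_t\sim\mathcal N(0,\tau^2)$.

Each $\Xi_t$ with $t\le n$ is a sum of at most $M$ increments. So
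$$\Pr\Big(\max_{t\le n}|\Xi_t|>1\Big)\le2ne^{-9M/2}\le\frac1{16}.$$
Intervals $(\pi(t),t]$ of equal length are disjoint. Hence each round lies in at most $M$ of these intervals.

**The system and cost.** Draw $s\in\{\pm1\}$ uniformly. Let $w_t=(0,\Xi_{t-1},1)$, $G_1=I+\gamma s\,\mathbf e_2\mathbf e_1^\top$, and $G_i=0$ for $i\ge2$. With superscripts denoting coordinates, let
$$c(y,u)=y^{(2)}+\frac\gamma2(u^{(1)})^2+(u^{(2)})^2+(u^{(3)})^2+(u^{(1)}-y^{(1)})^2+\mathbf 1\{\nu<1\}\Big(|u^{(1)}-y^{(1)}|^p+(|u^{(1)}|-1)_+^2\Big).$$
This cost does not depend on $s$. It satisfies Assumption 2 with $\kappa=20$, since the $p$th-power term has a $\nu$-Hölder gradient with constant at most $8$, and the remaining terms together have a $7$-Lipschitz gradient. Assumption 1 holds whenever $\max_t|\Xi_t|\le1$.

Write $a_t=u_t^{(1)}$, with $a_0=0$, and $\dot a_t=a_t-a_{t-1}$. Then
$$y_{t+1}^{(1)}=a_t,\qquad y_{t+1}^{(2)}=\Xi_t+\gamma sa_t+u_t^{(2)}.$$
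Define
$$\mathcal R=\sum_{t=1}^n\Big[\frac\gamma2(a_t+s)^2+\dot a_t^2+\mathbf 1\{\nu<1\}\big(|\dot a_t|^p+(|a_t|-1)_+^2\big)\Big]\ge0.$$
Completing squares shows that the learner's total cost is at least $\sum_{t\le n}\Xi_t-n(\gamma/2+1/4)+\mathcal R$.

The feedback $u_t=y_t^{(3)}(-s,-1/2,0)$ equals $w_t^{(3)}(-s,-1/2,0)$, so it is a comparator. Its total cost is at most $\sum_{t\le n}\Xi_t-n(\gamma/2+1/4)+3$. The regret is therefore at least $\mathcal R-3$ on every run.

**Small regret limits information.** Let $\mathcal I=\sum_{t\le n}(a_t-a_{\pi(t)})^2$. For real $a,b$,
$$(a-b)^2\le2\,\big|a|a|-b|b|\big|\le2|a-b|(|a|+|b|).$$
Apply the first inequality, telescope $a|a|$ over each interval $(\pi(t),t]$, and then apply the second. This gives
$$\mathcal I\le2M\sum_{t\le n}|\dot a_t|(|a_t|+|a_{t-1}|).\tag{10}$$

Suppose $\mathcal R<\gamma n/2$. Then $\sum_t(a_t+s)^2<n$, so $s\sum_ta_t<0$ and $\sum_ta_t^2<4n$.

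- If $\nu=1$, Cauchy–Schwarz bounds the sum in (10) by $2\sqrt{(\gamma n/2)(4n)}\le3n\gamma^{1/2}$.
- If $\nu<1$, use $|a|\le1+(|a|-1)_+$ and Hölder's inequality. The sum is at most
$$2\sum_t|\dot a_t|+\sum_t\dot a_t^2+\sum_t(|a_t|-1)_+^2\le2n\gamma^{1/p}+\gamma n/2\le3n\gamma^{1/p}.$$

In both cases, $\mathcal R<\gamma n/2$ implies the event
$$\mathcal B_s=\Big\{\mathcal I\le\mathcal I_0,\ \ s\sum_ta_t<0\Big\},\qquad\mathcal I_0=6Mn\gamma^{1/p}.$$

**Testing the sign.** Fix the learner's internal randomness. Its only information about $s$ consists of the values $O_t=\Xi_t+\gamma sa_t$, and $a_t$ is determined by $O_1,\dots,O_{t-1}$. Given the past,
$$O_t-O_{\pi(t)}\sim\mathcal N\big(\gamma s(a_t-a_{\pi(t)}),\tau^2\big).$$

Stop the experiment just before the first observation whose term would take the running sum in $\mathcal I$ above $\mathcal I_0$. By the chain rule, the stopped laws for the two signs have KL divergence at most $2\gamma^2\mathcal I_0/\tau^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

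The events $\mathcal B_{+1}$ and $\mathcal B_{-1}$ are disjoint and determined by the stopped transcript. Hence $\Pr(\mathcal B_s)\le3/4$.

With probability at least $1/4-1/16\ge1/8$, the disturbances are therefore admissible and $\mathcal R\ge\gamma n/2$. Since $\mathcal R\ge0$, some fixed admissible choice of $(s,\Xi)$ has
$$\mathrm{Reg}_T\ge\frac{\gamma n}{16}-3.$$
Substituting $\gamma$ and using $3p/(2p+1)\le6/5$ proves the theorem.

For $\nu=0$ the cost can also be made nonnegative, by replacing $y^{(2)}$ with $(y^{(2)}+3)_+$. On admissible instances this adds exactly $3T$ to the comparator's cost and at least $3T$ to the learner's. ∎
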